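# A Short Deterministic Proof of Exact Phase Retrieval by Wirtinger Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the theorem of Yonel and Yazici that Wirtinger Flow (WF), started from the spectral estimate, recovers every signal at a geometric rate once the spectral matrix concentrates uniformly with constant $\delta\le0.184$. The proof has two steps. The spectral estimate lies within relative distance $1.076\,\delta$ of the signal. Within that distance, the gradient is an explicit positive definite matrix applied to the error, up to a remainder of relative size $4\delta$. The triangle inequality then shows that each iteration contracts. We recover the original accuracy and convergence rate, improve both, and extend the range to $\delta<1/4$. We also correct a factor of two in the step size that the original derivation attaches to its rate, and show by an example that the uncorrected claim is false.

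## I. Introduction

### A. Phase Retrieval

Phase retrieval asks for a signal $\mathbf x\in\mathbb C^N$ given known vectors $\mathbf a_m\in\mathbb C^N$ and the intensities

$$
y_m=|\mathbf a_m^H\mathbf x|^2,\qquad m=1,\dots,M. \tag{1}
$$

A natural estimator minimizes the non-convex loss

$$
f(\mathbf z)=\frac1{2M}\sum_{m=1}^M\big(y_m-|\mathbf a_m^H\mathbf z|^2\big)^2. \tag{2}
$$

The data do not determine the global phase of $\mathbf x$, so errors are measured as follows.

**Definition I.1.** *Distance.* We set $\operatorname{dist}(\mathbf z,\mathbf x)=\min_{\phi}\|\mathbf z-\mathrm e^{\mathrm i\phi}\mathbf x\|$.

### B. Wirtinger Flow

Both stages of WF [2] can be written in terms of the matrices

$$
\mathbf Y(\mathbf u)=\frac1M\sum_{m=1}^M|\mathbf a_m^H\mathbf u|^2\,\mathbf a_m\mathbf a_m^H .
$$

The *spectral matrix* $\mathbf Y(\mathbf x)$ is computable from the data [3]. Let $\mathbf v_0$ be a unit eigenvector for its largest eigenvalue. With the scaling of [1], the initial estimate is

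$$
\mathbf z_0=\sqrt{\lambda_0}\,\mathbf v_0,\qquad \lambda_0=\|\mathbf y\|/\sqrt{2M}. \tag{3}
$$

It is refined by steps along the Wirtinger gradient:

$$
\mathbf z_{k+1}=\mathbf z_k-\eta\nabla f(\mathbf z_k),\qquad
\nabla f(\mathbf z)=\big(\mathbf Y(\mathbf z)-\mathbf Y(\mathbf x)\big)\mathbf z, \tag{4}
$$

where $\eta=\mu/\|\mathbf z_0\|^2>0$ is fixed. Our only assumption on the vectors $\mathbf a_m$ is the one made in [1].

**Condition I.1.** *Uniform Concentration.* For every $\mathbf u\in\mathbb C^N$,

$$
\|\mathbf D(\mathbf u)\|\le\delta\|\mathbf u\|^2,\qquad\text{where }\ 
\mathbf D(\mathbf u):=\mathbf Y(\mathbf u)-\mathbf u\mathbf u^H-\|\mathbf u\|^2\mathbf I. \tag{5}
$$

### C. Related Work and Our Contributions

Candès, Li and Soltanolkotabi [2] proved convergence of WF for random measurements by verifying the *regularity condition*

$$
\operatorname{Re}\big(\mathbf e^H\nabla f(\mathbf z)\big)\ge\frac1\alpha\|\mathbf e\|^2+\frac1\beta\|\nabla f(\mathbf z)\|^2, \tag{6}
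$$

where $\mathbf e$ is the difference between $\mathbf z$ and the nearest solution. Yonel and Yazici [1, Theorem III.1], building on their work on interferometric inversion [4], identified Condition I.1 with $\delta\le0.184$ as a deterministic sufficient condition. The same threshold is quoted in the later work [5].

The argument of [1] starts from an initial error of order $\sqrt\delta$. It compares distances between vectors with distances between their rank-one lifts, derives a local restricted isometry property, and bounds the gradient. It then passes to (6) and invokes a convergence lemma of [2]. The passage to (6), in [1, (25)–(29)], infers a lower bound on $\operatorname{Re}(\mathbf e^H\nabla f)$ from a lower bound on $f$. That inference is not valid as written, and the resulting step size needs a factor of two (see Section III and the Appendix).

We know of no other proof of the theorem. The closest later deterministic results concern the global landscape of (2). Fougereux, Josz and Li [6] assume that a fourth-moment tensor is sufficiently close to its Gaussian counterpart, and obtain convergence from almost every starting point for small enough steps. McRae [7] gives explicit conditions under which every second-order critical point is a solution. These results do not supply the threshold or the rate of [1].

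We bound one iteration directly. The proof uses no lifted distances, isometry estimates, Hessians or regularity condition, and it relies on no outside result. Several of its ingredients are known:

- The estimate of $\|\mathbf x\|$, the symmetry (7), and a bound of the form (8) appear in [1].
- The eigenvector estimate combines a Rayleigh quotient bound from [2] with the rank-one case of the Davis–Kahan $\sin2\theta$ theorem [8]. We reprove both.
- Comparing a gradient with its Gaussian expectation is standard [6], [10]. So is bounding a step through $\|\mathbf I-\eta\mathbf H\|$ for a positive definite $\mathbf H$ [9].

What we add is the identity (9), with $\mathbf H$ formed at the current iterate. Its remainder is small enough for the triangle inequality to cover the whole range of $\delta$ in [1], and more.

### D. Notation and Organization of the Paper

Section II derives two formulas for the gradient. Section III states the results, Section IV proves them, and Section V concludes. The Appendix contains the example on the step size and is not used in the proofs.

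Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean or spectral norm. We assume $\mathbf x\neq\mathbf0$, since otherwise $\mathbf z_0=\mathbf x$. Equation numbers for [1] refer to its arXiv version.

## II. WF in the Signal Domain

By (4) and (5), the gradient is the sum of a perturbation $(\mathbf D(\mathbf z)-\mathbf D(\mathbf x))\mathbf z$ and a term that does not depend on the vectors $\mathbf a_m$. We treat them in turn.

The quantity $\mathbf v^H\mathbf D(\mathbf u)\mathbf v$ is symmetric in its two arguments:

$$
\mathbf v^H\mathbf D(\mathbf u)\mathbf v
=\frac1M\sum_m|\mathbf a_m^H\mathbf u|^2|\mathbf a_m^H\mathbf v|^2-|\mathbf u^H\mathbf v|^2-\|\mathbf u\|^2\|\mathbf v\|^2
=\mathbf u^H\mathbf D(\mathbf v)\mathbf u. \tag{7}
$$

Hence $\mathbf v^H(\mathbf D(\mathbf z)-\mathbf D(\mathbf x))\mathbf v=\operatorname{Re}\big[(\mathbf z-\mathbf x)^H\mathbf D(\mathbf v)(\mathbf z+\mathbf x)\big]$. All these matrices are Hermitian, so maximizing the absolute value over unit vectors $\mathbf v$ gives

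$$
\|\mathbf D(\mathbf z)-\mathbf D(\mathbf x)\|\le\delta\,\|\mathbf z-\mathbf x\|\,\|\mathbf z+\mathbf x\|. \tag{8}
$$

For the other term, we normalize. Dividing $\mathbf x$ and the iterates by $\|\mathbf x\|$ only replaces $\eta$ by $\eta\|\mathbf x\|^2$, so all proofs take $\|\mathbf x\|=1$. Given $\mathbf z$, we choose the phase of $\mathbf x$ so that $\mathbf x^H\mathbf z\ge0$, and write

$$
\mathbf e=\mathbf z-\mathbf x,\qquad r=\|\mathbf e\|=\operatorname{dist}(\mathbf z,\mathbf x),\qquad t=\mathbf x^H\mathbf e\in\mathbb R.
$$

Then $\|\mathbf z\|^2=1+2t+r^2$ and $\mathbf z^H\mathbf e=t+r^2$. Therefore

$$
\begin{aligned}
\nabla f(\mathbf z)-(\mathbf D(\mathbf z)-\mathbf D(\mathbf x))\mathbf z
&=(2\|\mathbf z\|^2-1)\mathbf z-(1+t)\mathbf x\\
&=(1+t)\mathbf e+(3t+2r^2)\mathbf z\\
&=(\mathbf I+3\mathbf z\mathbf z^H)\mathbf e+(t\mathbf e-r^2\mathbf z).
\end{aligned} \tag{9}
$$

The last term has norm at most about $r^2$. The usual linearization at the solution, $(\mathbf I+3\mathbf x\mathbf x^H)\mathbf e$, leaves a remainder that can exceed $6r^2$, which is too large for our argument at $\delta=0.184$.

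## III. Main Results

Throughout this section, Condition I.1 holds with $0\le\delta<1/4$. The first lemma shows that the initial error is linear in $\delta$.

**Lemma III.1.** *The estimate (3) satisfies $\operatorname{dist}(\mathbf z_0,\mathbf x)\le1.076\,\delta\|\mathbf x\|$.*

*Proof.* See Section IV-A. ∎

The second describes the gradient within this distance.

**Lemma III.2.** *In the normalization of Section II, if $r\le1.076\,\delta$, then the eigenvalues of $\mathbf H=\mathbf I+3\mathbf z\mathbf z^H$ lie in $[1,\,4+8\delta]$, and*

$$
\|\nabla f(\mathbf z)-\mathbf H\mathbf e\|\le4\delta\|\mathbf e\|. \tag{10}
$$

*Proof.* See Section IV-B. ∎

Thus WF obeys the same bound as gradient descent on a quadratic with curvature between

$$
\ell=1-4\delta\qquad\text{and}\qquad L=4+12\delta.
$$

**Theorem III.1.** *Let $\delta<1/4$ and $0<\eta\|\mathbf x\|^2<2/L$. Then*

$$
q:=\max\{1-\ell\eta\|\mathbf x\|^2,\ L\eta\|\mathbf x\|^2-1\}
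$$

*lies in $[0,1)$, and for all $k\ge0$,*

$$
\operatorname{dist}(\mathbf z_k,\mathbf x)\le q^k\operatorname{dist}(\mathbf z_0,\mathbf x)\le1.076\,\delta\,q^k\|\mathbf x\|.
$$

*Proof.* See Section IV-C. ∎

The theorem of Yonel and Yazici follows by comparing constants. Theirs are

$$
\epsilon^2=1+\sqrt{1+\tfrac\delta2}-2\sqrt{(1-2\delta)\big(1+\tfrac\delta2\big)^{1/2}},\qquad
\hat\delta=\frac{\sqrt2\,(2+\epsilon)\,\delta}{\sqrt{(1-\epsilon)(2-\epsilon)}},
$$

$$
h=(1-\hat\delta)(1-\epsilon)(2-\epsilon),\qquad c=(2+\delta)(1+\epsilon)(2+\epsilon).
$$

**Theorem III.2** ([1, Theorem III.1], with $\alpha,\beta$ made explicit). *Let $\delta\le0.184$. Then $h>0$. For any $\mathbf x$, let $\alpha,\beta>0$ satisfy*

$$
\frac{2}{\alpha\|\mathbf x\|^2}+\frac{c^2\|\mathbf x\|^2}{2\beta}\le h. \tag{11}
$$

*Then $\operatorname{dist}^2(\mathbf z_0,\mathbf x)\le\epsilon^2\|\mathbf x\|^2$, and for every fixed step $\eta=\mu/\|\mathbf z_0\|^2\le2/\beta$,*

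$$
\operatorname{dist}^2(\mathbf z_k,\mathbf x)\le\epsilon^2\Big(1-\frac{2\eta}{\alpha}\Big)^k\|\mathbf x\|^2 . \tag{12}
$$

*The largest rate $2\eta/\alpha$ among these choices is $h^2/c^2$. It is attained at $\alpha=4/(h\|\mathbf x\|^2)$, $\beta=c^2\|\mathbf x\|^2/h$ and $\eta=2/\beta$.*

*Proof.* See Section IV-D. ∎

**Remark.** In [1], the letter $\mu$ denotes the step both before and after division by $\|\mathbf z_0\|^2$. The rate involves the latter, our $\eta$, as [1, Theorem IV.1] makes explicit.

The statement of [1, Theorem III.1] does not specify $\alpha$ and $\beta$, but the derivation preceding it selects them by

$$
\frac{1}{\alpha\|\mathbf x\|^2}+\frac{c^2\|\mathbf x\|^2}{\beta}\le h. \tag{13}
$$

A pair $(\alpha,\beta)$ satisfies (13) exactly when $(2\alpha,\beta/2)$ satisfies (11). So every step allowed in [1] is allowed here, and every rate claimed there at step $\eta$ is obtained here at step $2\eta$. Equivalently, the claim with (13) holds verbatim if (4) uses the Euclidean gradient $2\nabla f$. With the Wirtinger gradient it is false, as the Appendix shows.

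We note three further points.

1) *Rate and step size.* The step $\eta\|\mathbf x\|^2=2/(5+8\delta)$ gives $q=(3+16\delta)/(5+8\delta)$. At $\delta=0.184$, the rate $1-q^2$ exceeds $0.15$, whereas $h^2/c^2<10^{-7}$. Section IV-A shows that $\|\mathbf z_0\|^2/\|\mathbf x\|^2\in(7/8,9/8)$. Hence the choice $\mu=1/4$, which requires no knowledge of $\delta$ or $\|\mathbf x\|$, gives $q\le1-\frac29(1-4\delta)$.

2) *Regularity.* The proof yields $\|\mathbf e-\frac2\beta\nabla f(\mathbf z)\|^2\le(1-\frac4{\alpha\beta})\|\mathbf e\|^2$ for the pairs in (11). Expanding the square gives (6). These pairs are therefore regularity constants on the neighborhood $\operatorname{dist}(\mathbf z,\mathbf x)\le1.076\,\delta\|\mathbf x\|$, which contains all iterates.

3) *Scope.* Taking $\mathbf u=\mathbf a_1$ in (5) forces $\|\mathbf a_1\|^4\le(2+\delta)M$. For Gaussian vectors this requires $M$ of order at least $N^2$, a known obstruction [7, Section 1.1]. We therefore do not adopt the separate claim in the appendix of [1] that $\mathcal O(N\log N)$ Gaussian samples give Condition I.1. The deterministic theorem is unaffected.

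## IV. Proofs

We take $\|\mathbf x\|=1$ throughout.

### A. Proof of Lemma III.1

Write $\mathbf Y=\mathbf Y(\mathbf x)=\mathbf I+\mathbf x\mathbf x^H+\mathbf D(\mathbf x)$. Choose the phase of $\mathbf x$ so that $\mathbf v_0^H\mathbf x=\cos\theta$ with $0\le\theta\le\pi/2$. The inequality $\mathbf v_0^H\mathbf Y\mathbf v_0\ge\mathbf x^H\mathbf Y\mathbf x$ gives $\cos^2\theta\ge1-2\delta$, so $\theta\le\pi/4$.

If $\theta>0$, write $\mathbf x=\cos\theta\,\mathbf v_0+\sin\theta\,\mathbf u$ with $\mathbf u$ a unit vector orthogonal to $\mathbf v_0$. Then

$$
0=\mathbf u^H\mathbf Y\mathbf v_0=\sin\theta\cos\theta+\mathbf u^H\mathbf D(\mathbf x)\mathbf v_0 .
$$

Thus $\sin2\theta\le2\delta$, and convexity of $\arcsin$ on $[0,1/2]$ gives $\theta\le\pi\delta/3$.

Next, $\tau=\|\mathbf z_0\|$ satisfies $\tau^4=\frac12\mathbf x^H\mathbf Y\mathbf x$, so $|\tau^4-1|\le\delta/2<1/8$. Each term of $1+\tau+\tau^2+\tau^3$ is then at least $7/8$, and dividing by this sum gives $|\tau-1|\le\delta/7$. Therefore

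$$
\|\mathbf z_0-\mathbf x\|^2=(\tau-1)^2+2\tau(1-\cos\theta)
\le\Big(\frac1{49}+\frac{29}{28}\cdot\frac{\pi^2}{9}\Big)\delta^2\le(1.076\,\delta)^2. \qquad∎
$$

### B. Proof of Lemma III.2

We have $r\le1.076\,\delta\le0.269$. The eigenvalues of $\mathbf H$ lie between $1$ and $1+3(1+r)^2=4+3r(2+r)\le4+8\delta$. The last term of (9) satisfies

$$
\|t\mathbf e-r^2\mathbf z\|^2=t^2r^2-2tr^2(t+r^2)+r^4(1+2t+r^2)=r^4+r^6-t^2r^2 .
$$

Together with (8) and (9), this gives

$$
\|\nabla f(\mathbf z)-\mathbf H\mathbf e\|
\le\Big(r\sqrt{1+r^2}+\delta(2+r)(1+r)\Big)r
\le(1.12\,\delta+2.88\,\delta)\,r=4\delta r. \qquad∎
$$

### C. Proof of Theorem III.1

Both entries in the maximum defining $q$ are less than $1$, and their sum is nonnegative, so $0\le q<1$. If $\operatorname{dist}(\mathbf z_k,\mathbf x)\le1.076\,\delta$, Lemma III.2 at $\mathbf z=\mathbf z_k$ gives

$$
\operatorname{dist}(\mathbf z_{k+1},\mathbf x)\le\|\mathbf e-\eta\nabla f(\mathbf z_k)\|
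\le\big(\|\mathbf I-\eta\mathbf H\|+4\delta\eta\big)\|\mathbf e\|\le q\|\mathbf e\|, \tag{14}
$$

because $\|\mathbf I-\eta\mathbf H\|\le\max\{1-\eta,\ (4+8\delta)\eta-1\}$. The claim follows by induction from Lemma III.1. ∎

### D. Proof of Theorem III.2

Completing the square gives

$$
\epsilon^2=2\delta+\Big((1+\delta/2)^{1/4}-(1-2\delta)^{1/2}\Big)^2 .
$$

Hence $\epsilon\ge\sqrt{2\delta}\ge3\delta$, and Lemma III.1 gives the bound on $\mathbf z_0$. Both $\epsilon$ and $\hat\delta$ increase with $\delta$. At $\delta=0.184$ we have $\epsilon<0.648$, and $\hat\delta<1$ because $2(2.648\cdot0.184)^2<0.352\cdot1.352$. Thus $0<h\le2$ on the whole range.

Using $\hat\delta\ge2\delta$, $\epsilon\ge3\delta$ and $27\delta\le5$, we obtain

$$
\frac h2\le(1-2\delta)(1-3\delta)\big(1-\tfrac32\delta\big)\le1-\tfrac{13}2\delta+\tfrac{27}2\delta^2\le\ell,
\qquad
L\le4(1+\epsilon)\le c\le\frac{c^2}{2h}.
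$$

So each $\lambda\in\{\ell,L\}$ lies in $[h/2,\ c^2/(2h)]$. For $\eta\le2/\beta$, (11) then gives

$$
\frac2\alpha+\lambda^2\eta\le\frac{2\lambda}{h}\Big(\frac2\alpha+\frac{c^2}{2\beta}\Big)\le2\lambda,
\qquad\text{that is,}\qquad(1-\lambda\eta)^2\le1-\frac{2\eta}\alpha .
$$

Hence $\eta<2/L$ and $q^2\le1-2\eta/\alpha$, and Theorem III.1 yields (12). Finally, the arithmetic–geometric mean inequality in (11) gives $2\eta/\alpha\le4/(\alpha\beta)\le h^2/c^2$, with equality at the stated values. ∎

## V. Conclusion

Under uniform concentration of the spectral matrix, exact recovery by WF follows from an eigenvector estimate and one identity for the gradient. The argument gives the guarantee of [1], with its step size corrected, along with a smaller initial error, a faster rate and the wider range $\delta<1/4$. We do not claim that the threshold $1/4$ is optimal.

## References

[1] B. Yonel and B. Yazici, "A deterministic theory for exact non-convex phase retrieval," arXiv:2001.02855, 2020.

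[2] E. J. Candès, X. Li, and M. Soltanolkotabi, "Phase retrieval via Wirtinger flow: Theory and algorithms," *IEEE Trans. Inf. Theory*, vol. 61, no. 4, pp. 1985–2007, 2015.

[3] P. Netrapalli, P. Jain, and S. Sanghavi, "Phase retrieval using alternating minimization," in *Advances in Neural Information Processing Systems*, 2013, pp. 2796–2804.

[4] B. Yonel and B. Yazici, "A generalization of Wirtinger flow for exact interferometric inversion," *SIAM J. Imaging Sci.*, vol. 12, no. 4, pp. 2119–2164, 2019.

[5] S. Kazemi, B. Yonel, and B. Yazici, "Unrolled Wirtinger flow with deep decoding priors for phaseless imaging," arXiv:2108.01735, 2021.

[6] T. Fougereux, C. Josz, and X. Li, "Global convergence of gradient descent for phase retrieval," arXiv:2410.09990, 2024.

[7] A. D. McRae, "Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization," *IEEE Trans. Inf. Theory*, 2026; arXiv:2505.02636.

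[8] C. Davis and W. M. Kahan, "The rotation of eigenvectors by a perturbation. III," *SIAM J. Numer. Anal.*, vol. 7, no. 1, pp. 1–46, 1970.

[9] C. Ma, K. Wang, Y. Chi, and Y. Chen, "Implicit regularization in nonconvex statistical estimation: Gradient descent converges linearly for phase retrieval, matrix completion, and blind deconvolution," *Found. Comput. Math.*, vol. 20, pp. 451–632, 2020.

[10] Y. Chen, Y. Chi, J. Fan, and C. Ma, "Gradient descent with random initialization: Fast global convergence for nonconvex phase retrieval," *Math. Program.*, vol. 176, pp. 5–37, 2019.

## Appendix

### A. The Step Size Must Be Corrected

We show that (12) can fail for the iteration (4) if (11) is replaced by (13). Take $\|\mathbf x\|=1$ and the parameters proposed in [1]:

$$
\alpha=2/h,\qquad\beta=2c^2/h,\qquad\eta=h/c^2 .
$$

As $\delta\to0$, we have $\eta\to1/8$, and the claimed factor $1-2\eta/\alpha$ tends to $3/4$.

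Let $N=2$, and let $\mathbf b_1,\dots,\mathbf b_6$ be the vectors $(1,0)$, $(0,1)$, $(1,\pm1)/\sqrt2$ and $(1,\pm\mathrm i)/\sqrt2$. These are the standard mutually unbiased bases of $\mathbb C^2$, and direct expansion gives the familiar identity

$$
\sum_{m=1}^6|\mathbf b_m^H\mathbf u|^2\,\mathbf b_m\mathbf b_m^H=\mathbf u\mathbf u^H+\|\mathbf u\|^2\mathbf I .
$$

Set $M=7$, $\mathbf a_m=7^{1/4}\mathbf b_m$ for $m\le6$, and $\mathbf a_7=(7\delta)^{1/4}\mathbf p$ with $\mathbf p=(1,1)/\sqrt2$. Then $\mathbf D(\mathbf u)=\delta|\mathbf p^H\mathbf u|^2\mathbf p\mathbf p^H$, so Condition I.1 holds.

For $\mathbf x=(1,0)$ we have $\|\mathbf z_0\|^4=1+\delta/8$, and we may take $\mathbf v_0=(\cos\theta,\sin\theta)$ with $\theta=\frac12\arctan(\delta/2)$. All iterates are then real. Writing $\mathbf e_k=\mathbf z_k-\mathbf x=(t_k,s_k)$, we get

$$
\mathbf e_0=(\delta/32,\ \delta/4)+\mathcal O(\delta^2).
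$$

For small $\delta$, (14) gives $\|\mathbf e_k\|\le1.076\,\delta$ for all $k$. Hence $\mathbf H=\operatorname{diag}(4,1)+\mathcal O(\delta)$ uniformly along the iteration. By (10), we can fix $\delta>0$ so small that $|t_0|<s_0$, $\ 1-2\eta/\alpha<0.87^2$, and

$$
\big\|\mathbf e_{k+1}-\operatorname{diag}(\tfrac12,\tfrac78)\,\mathbf e_k\big\|\le0.002\,\|\mathbf e_k\|\qquad\text{for all }k.
$$

If $|t_k|\le s_k$, this implies $s_{k+1}\ge0.87s_k$ and $|t_{k+1}|\le0.51s_k\le s_{k+1}$. By induction, $\operatorname{dist}^2(\mathbf z_k,\mathbf x)\ge0.87^{2k}s_0^2$. For large $k$ this exceeds $\epsilon^2(1-2\eta/\alpha)^k$, so (12) fails. ∎
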